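# Exact Crossover from the circular β-Ensemble to a Crystal at Filling p/q for β > 4q²

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place the circular β-ensemble of $N$ levels in a weak periodic potential with $p/q$ levels per period. The potential is any trigonometric polynomial with non-vanishing $p$-th harmonic. For $\beta>4q^2$ and amplitudes of order $N^{2q^2/\beta-1}$ we prove that the long-wavelength fluctuations converge to the boundary sine-Gordon field. The limits of the partition function, the order parameter and the resonant harmonic of the density of states are obtained exactly. If the rescaled amplitude is then sent to infinity, the center of mass locks into one of $q$ positions. The partition function and the mean square of the trace become those of a log-gas of defects with charge $1/q$. For one level per period and the potential of a lattice of charges of strength $a$, we show for every $\beta>2$ that the order parameter is comparable to $\min(1,aN^{1-2/\beta})$, uniformly in $a$ and $N$.

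## I. Introduction

The eigenvalues of a large random matrix come close to forming a crystal. A remnant of this order appears in the density of states (DOS), which oscillates with one maximum per level. Kalisch and Braak [1] computed the oscillation for five Gaussian ensembles and found a relative size $N^{-\alpha}$. They conjectured that $\alpha=2/\beta$ in general, where $\beta$ is the exponent of level repulsion. Further cases were treated in [2], and all even $\beta$ in [3]. Haldane's harmonic fluid [4] suggests that the $q$-th harmonic has size $N^{-g}$, with
$$g=2q^2/\beta .$$

This exponent should govern more than a finite-size correction. A periodic potential of amplitude $\epsilon$ which couples to the $q$-th harmonic contributes an energy of order $\epsilon N^{1-g}$. For $g<1$ one therefore expects a crossover from random matrix statistics to a crystal at $N\sim\epsilon^{-1/(1-g)}$. One also expects it to be described by the boundary sine-Gordon model, familiar from the work of Schmid and of Kane and Fisher [5]. Our aim is to derive this crossover from the eigenvalue distribution itself.

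The closest earlier work is the following. Forrester [6] solved the log-gas with one level per period at $\beta=1,2,4$ and proposed a phase diagram on heuristic grounds. Within the continuum sine-Gordon model, Fendley, Lesage and Saleur [7] summed the perturbation series with Jack polynomials, and the duality $g\leftrightarrow1/g$ was studied by field-theoretic methods in [8]. Rigorous work on that model and its lattice analogues, such as [9, 10], takes a Gaussian field as its starting point. In the log-gas the potential acts on the scale of the level spacing, where the field is not Gaussian. We know of no earlier derivation of the crossover in this setting for general $\beta$.

The paper is organized as follows. Section II proves convergence to the sine-Gordon field at filling $p/q$, for trigonometric potentials and $\beta>4q^2$. Section III evaluates the crossover functions, following [7], and proves their behavior at strong coupling. This is where the charge $1/q$ appears. Section IV determines the crossover scale in the full range $\beta>2$, for one family of potentials with one level per period. Section V lists what remains open.

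We write $b=\beta/2$. Integrals over the unit circle are normalized to total mass one, and $[z^k]F$ is the $k$-th Taylor coefficient of $F$.

## II. The Scaling Limit

The circular β-ensemble is the distribution of $z_j=e^{ix_j}$, $j=1,\dots,N$, with density proportional to $\prod_{j<k}|z_j-z_k|^\beta$. We set
$$T_k=\sum_j z_j^k,\qquad \chi=(-1)^{N-1}z_1\cdots z_N .$$
For a rigid lattice $x_j=x_0+2\pi j/N$ one has $\chi=e^{iNx_0}$, so $\chi$ serves as the order parameter.

Let $p,q\ge1$ be coprime. Let $V(x)=\sum_{l\ne0}V_le^{ilx}$ be a real trigonometric polynomial with $V_p\neq0$. After a translation we may assume $V_p>0$. We reweight the ensemble by
$$\exp\Big(\epsilon\sum_jV(Mx_j)\Big) \tag{1}$$
and call the unperturbed mean of this factor $Z_{N,M}$. The scaling limit is
$$N\to\infty,\qquad qN-pM=m\ \text{ fixed},\qquad \epsilon V_p\,\kappa N^{1-g}\to t\ge0, \tag{2}$$
where
$$\kappa=\prod_{r=1}^q\frac{\Gamma(1+r/b)}{\Gamma(1-(r-1)/b)} .$$
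The integer $m$ measures the deviation from commensurability. Adding one level raises it by $q$.

To describe the limit, let $\phi_0$ be uniform on $[0,2\pi)$. Let $\tau_1,\tau_2,\dots$ be independent rotation invariant complex Gaussians with $E|\tau_l|^2=l/b$, independent of $\phi_0$, and put $\tau_{-l}=\bar\tau_l$. Define
$$\phi_\rho(x)=\phi_0+\sum_{l\ne0}\rho^{|l|}\frac{\tau_l}{il}e^{-ilx},\qquad
\mathcal C_m=\lim_{\rho\to1}(1-\rho^2)^{-g}\int e^{iq\phi_\rho(x)-imx}.$$
This is an imaginary multiplicative chaos. For $g<1/2$ the limit exists with all moments [11]. The moments are Coulomb integrals: two equal charges at $z,z'$ contribute $|z-z'|^{2g}$, and two opposite charges contribute $|z-z'|^{-2g}$. The boundary sine-Gordon measure is
$$\langle\,\cdot\,\rangle_{t,m}=\frac{E\big[\,\cdot\;e^{t(\mathcal C_m+\bar{\mathcal C}_m)}\big]}{Z_m(t)},\qquad Z_m(t)=Ee^{t(\mathcal C_m+\bar{\mathcal C}_m)} .$$

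**Theorem 1.** *Let $\beta>4q^2$. In the limit (2) we have $Z_{N,M}\to Z_m(t)<\infty$. For every $K$, the law of $(\chi,T_1,\dots,T_K,N^{g-1}T_{pM})$ in the ensemble (1) converges, with all moments, to the law of $(e^{i\phi_0},\tau_1,\dots,\tau_K,\kappa\,\mathcal C_m)$ under $\langle\cdot\rangle_{t,m}$.*

### The Blaschke recursion

We realize all unperturbed ensembles on one probability space. Let $\chi$ be uniform on the circle. Let $\gamma_1,\gamma_2,\dots$ be rotation invariant with $P(|\gamma_n|^2>y)=(1-y)^{bn}$, all variables being independent. Put
$$f_\gamma(w)=\frac{w-\gamma}{1-\bar\gamma w},\qquad B_1(z)=\bar\chi z,\qquad B_{n+1}=z\,f_{\gamma_n}(B_n).$$
Then $B_n$ is a Blaschke product of degree $n$ with $B_n(0)=0$. By Killip and Nenciu [12] (see [13, Sec. 1.2] for this ordering), the solutions of $B_N=1$ form the circular β-ensemble. The Szegő recursion gives
$$\prod_j(1-z\bar z_j)=(1-B_N)e^{L_N},\qquad L_N=\sum_{n<N}\log(1-\bar\gamma_nB_n).$$
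Comparing leading coefficients shows that $\chi$ is the order parameter. Taking logarithms gives, for $k\ge1$,
$$\frac{\bar T_k}{k}=\sum_{j\ge1}\frac1j[z^k]B_N^j-[z^k]L_N . \tag{3}$$

Let $E_s$ be the conditional expectation given $\chi,\gamma_1,\dots,\gamma_{s-1}$. Rotation invariance and the Gauss summation formula yield $Ef_{\gamma_s}(w)^j=c_j(s)w^j$, where
$$c_j(s)=E\Big(\frac{1-\gamma_s}{1-\bar\gamma_s}\Big)^j=\prod_{r=1}^j\frac{bs-r+1}{bs+r}.$$
The first expression shows that $|c_j(s)|\le1$ and $|1-c_j(s)|\le Cj^2/s$. The second gives
$$\Big|\prod_{n\le s<N}c_j(s)\Big|\le C_j\Big(\frac nN\Big)^{j^2/b},\qquad \prod_{s<N}c_q(s)\sim\kappa N^{-g}. \tag{4}$$
In particular, (3) implies $E[T_{qN}\,|\,\chi]\sim\kappa\chi^qN^{1-g}$. This is the circular form of the Kalisch–Braak oscillation. Theorem 1 requires us to control its fluctuations with all exponential moments.

### Three estimates

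We use the Orlicz norm $\|X\|_*=\inf\{c>0:Ee^{|X|/c}\le2\}$. For a function $u$ on the circle, $\|u\|$ is its $L^2$ norm and $\hat u(l)$ its $l$-th Fourier coefficient. Let $I\subset[n,2n)$ be an interval of integers.

The variable $\zeta_s=-\log(1-|\gamma_s|^2)\ge|\gamma_s|^2$ is exponential with mean $1/(bs)$. By Bernstein's inequality, martingale differences with $|R_s|\le A(\zeta_s+1/n)$ satisfy
$$\Big\|\sum_{s\in I}R_s\Big\|_*\le CAn^{-1/2}. \tag{5}$$
This handles terms of second order in $\gamma_s$. For terms of first order we use a Bessel inequality in which the function changes with the frequency.

**Lemma 1.** *Let $u_s$ be an adapted sequence of functions with*
$$\|u_s\|\le A,\qquad \|u_{s+1}-E_su_{s+1}\|\le A(|\gamma_s|+n^{-1/2}),\qquad \sum_{s\in I}\|E_su_{s+1}-u_s\|\le A .$$
*For distinct integers $l_s$ and constants $|a_s|\le1$, the sum $X=\sum_{s\in I}a_s\gamma_s\hat u_s(l_s)$ satisfies $\|X\|_*\le CAn^{-1/2}$. The same holds with $\bar\gamma_s$ in place of $\gamma_s$.*

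*Proof.* The map $\Pi_sv=(\hat v(l_r)1_{r>s})_{r\in I}$ is a contraction from $L^2$ to $\ell^2(I)$. With $s_0=\min I$,
$$(\hat u_r(l_r))_{r\in I}=\Pi_{s_0-1}u_{s_0}+\sum_{s\in I}\Pi_s(u_{s+1}-u_s).$$
Up to a vector of norm at most $2A$, this is a Hilbert space martingale $\sum d_s$ with $\|d_s\|\le A(|\gamma_s|+n^{-1/2})$. Pinelis' inequality [14, Thm. 3.1] states that
$$P\Big(\Big\|\sum d_s\Big\|\ge y\Big)\le2e^{-\lambda y}\Big\|\prod_sE_s\big(e^{\lambda\|d_s\|}-\lambda\|d_s\|\big)\Big\|_\infty .$$
Each factor is at most $e^{C\lambda^2A^2/n}$. Hence $Q=\sum_r|\hat u_r(l_r)|^2$ satisfies $Ee^{cQ/A^2}\le2$.

Since $Ee^{\operatorname{Re}(\lambda\gamma_s)}\le e^{C|\lambda|^2/n}$, the exponential supermartingale and the Cauchy–Schwarz inequality give
$$Ee^{\operatorname{Re}(\lambda X)}\le\big(Ee^{4C|\lambda|^2Q/n}\big)^{1/2}.$$
Take $|\lambda|$ to be a small multiple of $\sqrt n/A$. ∎

**Lemma 2.** *For $j\ge1$ and $d\in\mathbb Z$ let $Y_n=[z^{jn+d}]B_n^j$. If $n\le n'\le2n$, then*
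$$\Big\|Y_{n'}-Y_n\prod_{n\le s<n'}c_j(s)\Big\|_*\le\frac{Cj^4}{\sqrt{n+|d|}},\qquad
\big\|[z^k](L_{n'}-L_n)\big\|_*\le\frac C{\sqrt{n+k}},$$
*with $C$ depending only on $\beta$.*

*Proof.* Put $u^{(j)}_s=z^{-js}B_s^j$ and $\omega=n/(n+|d|)$. Write
$$f_{\gamma_s}(w)^j-c_j(s)w^j=j\bar\gamma_sw^{j+1}-j\gamma_sw^{j-1}+r(w).$$
Then
$$Y_{s+1}-c_j(s)Y_s=j\bar\gamma_s\,\hat u^{(j+1)}_s(d-s)-j\gamma_s\,\hat u_s^{(j-1)}(d+s)+[z^{js+d}]\,r(B_s). \tag{6}$$
The quantity to be estimated is a sum of these differences with deterministic weights of modulus at most one.

We have $\|r\|_\infty+\int|r'|\le Cj^3(|\gamma_s|^2+1/n)$. For $|\gamma_s|\le1/2$ this is Taylor's formula. Otherwise it follows from $\int|(f_\gamma^j)'|=j$. Composition with $B_s$ multiplies the total variation by $s$. We use the total variation if $|d|\ge4jn$ and the supremum otherwise. This bounds the last term of (6) by $Cj^4\omega(|\gamma_s|^2+1/n)$, and (5) applies.

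For the first two terms let $\mathcal D(F)=\sum_ll\,|[w^l]F|^2$ be the Dirichlet integral. Since $B_s$ covers the disc $s$ times, $\mathcal D(F\circ B_s)=s\mathcal D(F)$. Let $\Pi$ project onto the frequencies in $[d-2n,d+2n]$, and let $j'=j\pm1$. Using the Dirichlet integral if $|d|\ge12jn$ and the supremum otherwise, we get
$$\|\Pi\,z^{-j's}F(B_s)\|^2\le Cj\omega\big(\|F\|_\infty^2+\mathcal D(F)\big).$$
For $F=w^{j'}$ the bracket is at most $Cj$. For $F=f_{\gamma_s}^{j'}-c_{j'}(s)w^{j'}$ it is at most $Cj^4(|\gamma_s|^2+1/n)$. Also $E_su^{(j')}_{s+1}=c_{j'}(s)u_s^{(j')}$, with $c_0=1$. So $\Pi u_s^{(j')}$ satisfies Lemma 1 with $A=Cj^3\sqrt\omega$. This proves the first bound.

For the second bound write $\log(1-\bar\gamma_sw)=-\bar\gamma_sw+r(w)$. Now $\|r\|_\infty+\int|r'|\le C\zeta_s$, and the term of first order is $-\bar\gamma_s\hat u_s^{(1)}(k-s)$. The same argument applies with $d=k$. ∎

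**Lemma 3.** *Fix $0<\delta<1/2$ and $C_0$. For large $N$ and $k\le C_0N$,*
$$\Big\|\sum_{j>N^{2\delta}}\frac1j[z^k]B_N^j\Big\|_*\le CN^{-1/2}\log^2N .$$

*Proof.* Let $\rho=1-N^{\delta-1}$ and fix an integer $r\ge1/\delta$. Put $w_s(x)=B_s(\rho e^{ix})$ and $H_s=\int|w_s|^{2r}$. Let $I$ consist of the last $\lceil N^{1-\delta}\log N\rceil$ integers below $N$.

We have $|f_\gamma(w)-w|\le4|\gamma|$ and $Ef_{\gamma_s}(w)=c_1(s)w$. For $s\in I$, Taylor's formula therefore gives
$$E|f_{\gamma_s}(w)|^{2r}\le|w|^{2r}+C|w|^{2r-2}/N+CN^{-r}.$$
By Young's inequality the last two terms are at most $(1-\rho)(|w|^{2r}/2+C/N)$. Since $|w_{s+1}|=\rho|f_{\gamma_s}(w_s)|$, it follows that
$$E_sH_{s+1}\le\rho H_s+C(1-\rho)/N .$$
Iteration gives
$$H_N\le \frac CN+\sum_{s\in I}\rho^{N-1-s}(H_{s+1}-E_sH_{s+1}).$$

With $h(w)=r|w|^{2r-2}(|w|^2-1)w$ and $u_s=e^{-isx}h(w_s)$, we have
$$H_{s+1}-E_sH_{s+1}=2\rho^{2r}\operatorname{Re}\big(\bar\gamma_s\hat u_s(-s)\big)+O(|\gamma_s|^2+1/N).$$
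Moreover $u_{s+1}=e^{-isx}h(\rho f_{\gamma_s}(w_s))$, so the drift of $u_s$ is $O(1-\rho)$ per step. Lemma 1 with $A=C\log N$ and (5) now give $\|H_N\|_*\le CN^{-1/2}\log N$.

The set where $|w_N|>1/2$ has measure at most $4^rH_N$. Let $\rho'=1-1/N$. Outside this set the Schwarz–Pick lemma gives $|B_N(\rho'e^{ix})|\le1-N^{-\delta}/6$, and everywhere $|B_N(\rho' e^{ix})|\le\rho'$. Cauchy's formula on $|z|=\rho'$ bounds the sum in the lemma by $C\log N\,(H_N+e^{-cN^\delta})$. ∎

### Convergence of the traces

**Lemma 4.** *Let $g<1/2$. The following limits hold in the norm $\|\cdot\|_*$.*

*(a) For fixed $l\neq0$, $T_l$ has a limit $\tau_l$.*

*(b) For fixed $m$, $N^{g-1}T_{qN-m}$ has a limit $\kappa X_m$, and $E[X_m\,|\,\chi]=\chi^q\delta_{m0}$.*

*(c) If $k/N\to\nu\in(0,\infty)$ and $\nu\notin\{1,\dots,q\}$, then $N^{g-1}T_k\to0$.*

*Proof.* In all three cases let $\nu=\lim k/N$. If $j\ne\nu$, then $d=k-jN$ satisfies $|d|\ge cN$, and $Y_1=0$. Summing Lemma 2 over dyadic blocks gives
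$$\|[z^k]B_N^j\|_*\le Cj^4N^{-1/2}\log N .$$
In case (a) we may take $l>0$. Only $j\le l$ occurs in (3), and $[z^l]L_N$ is a Cauchy sequence by Lemma 2. This proves (a).

Now let $\nu>0$, and choose $\delta$ with $8\delta<1/2-g$. By Lemmas 2 and 3, all terms of (3) other than $j=\nu$ together have norm $o(N^{-g})$. If $\nu$ is an integer greater than $q$, then (4) and Lemma 2 bound the remaining term by
$$C\sum_{n\le N\ \rm dyadic}(n/N)^{\nu^2/b}n^{-1/2}=o(N^{-g}).$$
This proves (c).

If $\nu=q$ and $d=-m$, the martingale $Y_n/\prod_{s<n}c_q(s)$ changes by $O(n^{g-1/2})$ in norm within a dyadic block. It therefore converges, and we call its limit $\bar X_m$. Its initial value is $\bar\chi^q\delta_{m0}$. Together with (4) this proves (b). ∎

### Identification of the limit

We use the usual loop equation. For $l\ne0$ let $\mathcal L_l=\sum_jz_j^{l+1}\partial_{z_j}$. Integration by parts gives, for a symmetric Laurent polynomial $H$,
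$$E\big[(bN\operatorname{sgn}(l)\,T_l+\mathcal P_l)H\big]=-E[\mathcal L_lH].$$
Here $\mathcal P_l$ is a polynomial in $T_{\pm1},\dots,T_{\pm l}$ which does not depend on $N$. We have $\mathcal L_lT_k=kT_{k+l}$, $T_0=N$ and $\mathcal L_l\chi=T_l\chi$.

Take $H=G\chi^sN^{g-1}T_{qN-m}$, with $s\in\mathbb Z$ and $G$ a fixed polynomial in the $T_k$, $k\neq0$. Divide by $N$ and use Lemma 4. This gives
$$b\operatorname{sgn}(l)\,E[\tau_lG\chi^sX_m]=l\,E\Big[\frac{\partial G}{\partial\tau_{-l}}\chi^sX_m\Big]-q\,E[G\chi^sX_{m-l}]. \tag{7}$$

The choice $H=G\chi^s$ gives the same identity without $X_m$ and without the last term. So the $\tau_l$ have the Gaussian law stated above and are independent of $\chi=e^{i\phi_0}$.

By induction on the degree of $G$, equation (7) determines all $E[G\chi^sX_m]$ from $E[X_m\,|\,\chi]$. Gaussian integration by parts shows that $\mathcal C_m$ satisfies the same recursion, and it has the same initial values. Hence
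$$E[X_m\,|\,\chi,\tau]=\mathcal C_m .$$

It remains to show that the $\gamma_n$ are functions of $(\chi,\tau)$. Let $\mu$ be the probability measure with Verblunsky coefficients $\overline{\chi\gamma_n}$. Chhaibi and Najnudel [13, Thm. 2.1] prove that for $\beta>2$ it has the law of a normalized subcritical multiplicative chaos $e^{\mathcal G(x)}dx$. The Gaussian field $\mathcal G$ has independent Fourier modes and no constant mode. We realize $\mu$ in this way and check that $\tau$ determines $\mathcal G$.

Let $P_n$ project onto the polynomials of degree less than $n$ in $L^2(\mu)$. The eigenvalues of $P_nzP_n$ are the zeros of the $n$-th orthogonal polynomial, so $\tau_l=\lim\operatorname{tr}(P_nzP_n)^l$ almost surely. For a real trigonometric polynomial $f$, consider
$$\operatorname{tr}P_nz^lP_n-\operatorname{tr}(P_nzP_n)^l\qquad\text{and}\qquad \operatorname{tr}P_nz^l(1-P_n)fP_n .$$
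The second expression is the derivative of $\operatorname{tr}P_nz^lP_n$ along the family $e^{sf}\mu$. In the CMV basis both expressions are bounded continuous functions of a fixed number of Verblunsky coefficients near $n$. These coefficients tend to zero. So the two expressions tend to their values for Lebesgue measure, which are $0$ and $l\hat f(-l)$ for $l>0$.

The shift $\mathcal G\to\mathcal G+f$ preserves null sets. By dominated convergence it changes $\tau_l$ by $l\hat f(-l)$. Thus $\tau_l-l\hat{\mathcal G}(-l)$ is invariant under all such shifts, and it is constant by the zero-one law. Hence $\tau$ determines $\mathcal G$ and $\mu$, and $X_m=\mathcal C_m$.

*Proof of Theorem 1.* The exponent in (1) is $\epsilon\sum_lV_lT_{lM}$. We have $lM/N\to lq/p$, which is an integer only if $p$ divides $l$. By Lemma 4 only $l=\pm p$ survives, so the exponent converges in $\|\cdot\|_*$ to $t(\mathcal C_m+\bar{\mathcal C}_m)$. A limit of bounded variables in this norm has all exponential moments. Therefore the weight (1) converges in every $L^r$. By Lemma 4 the same is true of the observables in the theorem. ∎

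## III. The Crossover Functions

For a parameter $\theta>0$ and integers $\lambda_1\ge\dots\ge\lambda_n$ we set
$$\ell_i=\lambda_i+\theta(n-i),\qquad \mathcal N(\ell)=\frac{\Gamma(\ell+\theta)}{\Gamma(\ell+1)},\qquad \mathcal N_\lambda=\prod_{i=1}^n\mathcal N(\ell_i),$$
with the convention $\mathcal N_\lambda=0$ if $\lambda_n<0$. In this section we apply this with $\theta=g$. For $u\ge0$ define
$$\Xi(u)=\sum_{n\ge0}\Big(\frac t{\Gamma(g)}\Big)^{2n}\sum_{\lambda_1\ge\dots\ge\lambda_n\ge0}\ \prod_{i=1}^n\mathcal N(\ell_i)\mathcal N(\ell_i+u),$$
$$\Lambda(u)=\Big(\frac t{\Gamma(1+g)}\Big)^{u/g}\frac{\Gamma(1+u)}{\Gamma(1+u/g)} .$$

**Theorem 2.** *Let $\beta>4q^2$.*

*(i) In the limit (2) we have $Z_{N,M}\to Z_m(t)=\Xi(|m|)$. If $m=0$, the averages in the ensemble (1) satisfy*
$$\langle\chi^{qj}\rangle\to\Lambda(gj)\frac{\Xi(gj)}{\Xi(0)}\quad(j\ge1),\qquad
N^{g-1}\langle T_{qN}\rangle\to\frac\kappa2\,\partial_t\log\Xi(0),$$
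*and $\langle\chi^s\rangle\to0$ if $q$ does not divide $s$.*

*(ii) Let now $t\to\infty$, after the limit (2). For $m=0$ the law of the order parameter tends to the uniform law on the $q$-th roots of unity, and $\langle|\tau_1|^2\rangle_{t,0}\to0$. For $m\ge1$,*
$$\frac{Z_m(t)}{Z_0(t)}\sim\frac{\tilde t^{\,m}}{m!}\int\prod_{1\le i<j\le m}|w_i-w_j|^{\beta/q^2},\qquad
\frac{\tilde t}{\Gamma(1+1/g)}=\Big(\frac t{\Gamma(1+g)}\Big)^{-1/g}, \tag{8}$$
$$\langle|\tau_1|^2\rangle_{t,m}\to\frac1{q^2}\,\frac m{1+(m-1)/g}. \tag{9}$$

The quantity $\langle T_{qN}\rangle$ is the resonant harmonic of the DOS. Equation (8) is the partition function of $m$ particles of charge $1/q$ with fugacity $\tilde t$. The right side of (9) is the mean of $|(w_1+\dots+w_m)/q|^2$ in the same gas. In these two respects one added level behaves like $q$ separate charges $1/q$.

### Jack polynomials

Let $\Psi_\lambda$ be the Jack polynomials in $n$ variables, with positive leading coefficient and orthonormal for the measure
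$$\frac{\Gamma(\theta)^n}{n!}\prod_{i<j}|z_i-z_j|^{2\theta}.$$
Negative parts are allowed through the rule $\Psi_{\lambda+1}=z_1\cdots z_n\Psi_\lambda$, where $\lambda+1$ raises every part by one. We need the Cauchy identity, the torus norms and the Pieri rule [15, Ch. VI, §§4, 6, 10]. For $n$ variables $z$ and $n'$ variables $y$ they combine to
$$\prod_{i,j}(1-z_iy_j)^{-\theta}=\sum_{\lambda}\big(\mathcal N^{(n)}_\lambda\mathcal N^{(n')}_\lambda\big)^{1/2}\,\Psi_\lambda(z)\Psi_\lambda(y), \tag{10}$$
$$T_1\Psi_\lambda=\sum_iA_i(\lambda)\Psi_{\lambda+e_i},\qquad
A_i(\lambda)^2=\prod_{j\ne i}\Big(1+\frac{\theta(1-\theta)}{(\ell_i-\ell_j)(\ell_i-\ell_j+1)}\Big). \tag{11}$$
The sum in (10) runs over partitions with at most $\min(n,n')$ non-zero parts, padded with zeros to length $n$ or $n'$. The sum in (11) runs over those $i$ for which $\lambda+e_i$ is non-increasing. We also use the telescoping product
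$$\prod_{j=1}^{k-1}\Big(1+\frac{\theta(1-\theta)}{\theta j(\theta j+1)}\Big)=\frac k{1+\theta(k-1)} . \tag{12}$$

### The series

The computation for part (i) is that of [7]. Integration over $\phi_0$ gives
$$Z_m(t)=\sum_n\frac{t^{2n}}{n!^2}\int\frac{\prod_{i<j}|z_i-z_j|^{2g}|y_i-y_j|^{2g}}{\prod_{i,j}|1-z_i\bar y_j|^{2g}}\prod_i\Big(\frac{y_i}{z_i}\Big)^m . \tag{13}$$
Replace $z_i\bar y_j$ by $\rho z_i\bar y_j$, apply (10) and orthogonality, and let $\rho\to1$. The inequality $|1-\rho w|^2\ge\rho|1-w|^2$ for $|w|=1$ justifies the limit. The $n$-th term becomes $(t/\Gamma(g))^{2n}\sum_\lambda\mathcal N_\lambda\mathcal N_{\lambda+m}$, so $Z_m(t)=\Xi(|m|)$.

An insertion $e^{is\phi_0}$ gives zero unless $s=qj$. In that case it selects $n$ charges of one sign and $n+j$ of the other. From
$$\Lambda(u+g)=\frac t{\Gamma(g)}\,\mathcal N(u)\Lambda(u) \tag{14}$$
we get $(t/\Gamma(g))^j\mathcal N^{(n+j)}_\lambda=\Lambda(gj)\prod_{i\le n}\mathcal N(\ell_i+gj)$. So (10) yields the formula for $\langle\chi^{qj}\rangle$. Finally $\langle\mathcal C_0\rangle_{t,0}=\frac12\partial_t\log Z_0(t)$, by expansion in $t$. With Theorem 1 this proves (i).

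### Strong coupling

The terms of $\Xi(0)$ are positive and define a probability law $\mathbf P$ on pairs $(n,\lambda)$. Let $n_0$ be the number of parts equal to zero, and put
$$\varrho_u=\Lambda(u)\prod_i\frac{\mathcal N(\ell_i+u)}{\mathcal N(\ell_i)},\qquad S=\sum_i\frac1{\ell_i+1}.$$
Then $\mathbf E\varrho_u=\Lambda(u)\Xi(u)/\Xi(0)$.

**Lemma 5.** *As $t\to\infty$, we have $n_0\to\infty$ in probability and $\mathbf E|\varrho_u-1|\to0$ for every $u\ge0$.*

*Proof.* Appending $j$ zero parts multiplies the weight of a configuration by $\varrho_{gj}^2$. Hence
$$\mathbf E\varrho_{gj}^2=\mathbf P(n_0\ge j)\le1 . \tag{15}$$
Since $\varrho_g\ge te^{-CS}$, it follows that $S\to\infty$ in probability.

On the event $n_0=j$, subtract one from every positive part. This map is injective. It multiplies the weight by
$$\prod_{\lambda_i>0}\Big(1-\frac{1-g}{\ell_i}\Big)^{-2}\ge e^{2(1-g)(S-j)} .$$
So $\mathbf P(n_0=j,\ S>R)\le e^{-2(1-g)(R-j)}$, and therefore $n_0\to\infty$.

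By (14), $\varrho_u$ is proportional as a function of $u$ to $\Lambda(u+gn_0)\prod_{\lambda_i>0}\mathcal N(\ell_i+u)$. The $\ell_i$ in this product exceed $gn_0$ and are at least $g$ apart. Thus $\partial_u^2\log\varrho_u=O(1/(1+n_0))$. As $\varrho_0=1$, we obtain for fixed $u$
$$\varrho_u=\varrho_g^{u/g}\,e^{O(1/(1+n_0))}.$$
By (15), all moments of $\varrho_g$ are bounded, and its second and fourth moments tend to one. So $\varrho_g\to1$ in probability, and the lemma follows. ∎

The lemma gives $\langle e^{iq\phi_0}\rangle_{t,0}\to1$. By symmetry the $q$ roots of unity are equally likely. It also gives $Z_m/Z_0\sim1/\Lambda(m)$. This is (8), because Dyson's integral there equals $\Gamma(1+m/g)/\Gamma(1+1/g)^m$.

It remains to compute $\langle|\tau_1|^2\rangle_{t,m}$ for $m\ge0$. By Gaussian integration by parts, an insertion of $|\tau_1|^2$ multiplies the integrand of (13) by
$$b^{-1}\big(1-g|T_1(z)-T_1(y)|^2\big).$$
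By (10) and (11), the factor $|T_1(z)-T_1(y)|^2$ replaces $\sum_\lambda\mathcal N_\lambda\mathcal N_{\lambda+m}$ by
$$\sum_{\mu=\lambda+e_i}A_i(\lambda)^2(\mathcal N_\lambda-\mathcal N_\mu)(\mathcal N_{\lambda+m}-\mathcal N_{\mu+m}).$$
After summation over $n$ and division by $\Xi(m)$, this is an average over $\mathbf P$ reweighted by $\varrho_m$. Under this law too, $n_0\to\infty$. By (12) we have $A_i^2\le g^{-2}$. There are two kinds of terms.

* If $\lambda_n\ge0$, the term is at most $C\mathcal N_\lambda\mathcal N_{\lambda+m}/(\ell_i+1)^2$. Only $\ell_i\ge g(n_0-1)$ can occur. These terms contribute the average of $O(1/(1+n_0))$, which tends to zero.
* If $\lambda_n=-1$ and $\mu_n=0$, the term equals $A_n^2\,\mathcal N_\mu\mathcal N_{\mu+m}\big(1-\frac m{m-1+g}\big)$. By (12), $A_n^2\to1/g$ as $n_0(\mu)\to\infty$.

Hence $\langle|\tau_1|^2\rangle_{t,m}\to m/(b(m-1+g))$. This vanishes for $m=0$ and equals (9) for $m\ge1$. Theorem 2 is proved. ∎

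## IV. The Crossover Scale for all β > 2

For $p=q=1$ the preceding results require $\beta>4$ and a vanishing amplitude. Both restrictions can be removed if one asks only for the order of magnitude and chooses the potential suitably. We reweight the ensemble by
$$\prod_j|1-az_j^N|^{-\beta},\qquad 0<a<1 . \tag{16}$$
This is the potential of $N$ unit charges of opposite sign at the roots of $y^N=a$.

**Theorem 3.** *Let $\beta>2$. There are constants $c,C>0$, depending only on $\beta$, such that in the ensemble (16)*
$$c\min(1,aN^{1-2/\beta})\le\langle\chi\rangle\le C\min(1,aN^{1-2/\beta})$$
*for all $N$ and all $0<a<1$.*

The crossover thus occurs at $N\asymp a^{-\beta/(\beta-2)}$. For $\beta>4$, Theorems 1 and 2 also apply to (16), with $t=\lim\Gamma(2/\beta)aN^{1-2/\beta}$. Indeed its higher harmonics change the exponent by $O(a^2N)\to0$.

### Arbitrary charges

From now on $\theta=b$ and $\sigma=b-1>0$. For $y_1,\dots,y_N$ in the unit disc, let $\langle\cdot\rangle_y$ be the ensemble reweighted by $|F|^2$, where $F=\prod_{j,k}(1-\bar y_kz_j)^{-b}$. By (10) its partition function is proportional to
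$$Z(y)=\sum_\lambda\mathcal N_\lambda^2|\Psi_\lambda(y)|^2 .$$
The terms define a law $\mathbf P_y$ on partitions. Put
$$a(y)=\prod_k|y_k|,\qquad R_u=\prod_i\frac{\mathcal N(\ell_i+u)}{\mathcal N(\ell_i)}\ge1,\qquad \mathcal Q(y)=\mathbf E_yR_\sigma .$$
The rule $\Psi_{\lambda+1}=z_1\cdots z_N\Psi_\lambda$ gives
$$\langle z_1\cdots z_N\rangle_y=y_1\cdots y_N\,\mathbf E_yR_1,\qquad a(y)^{2j}\,\mathbf E_yR_j^2=\mathbf P_y(\lambda_N\ge j). \tag{17}$$

Since $\partial_u^2\log R_u=O(\sum_i(\ell_i+1)^{-2})=O(1)$, we have $R_u\asymp R_1^u$ for fixed $u$. So all moments of $a(y)R_1$ are bounded uniformly in $N$ and $y$. Hölder's inequality and (17) then give
$$1-\mathbf P_y(\lambda_N=0)\le C\big(a(y)^\sigma\mathcal Q(y)\big)^c . \tag{18}$$

Let $F_\mu$ be the coefficients of $F$ in the basis $\Psi_\mu$. If $\mu_N=0$, the coefficient of $\Psi_{\mu-e_N}$ in $(\bar T_1-\langle\bar T_1\rangle_y)F$ is $A_N(\mu-e_N)F_\mu$. By (12) we have $A_N^2\ge1/b$. Bessel's inequality gives
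$$\operatorname{Var}_y(T_1)\ge\mathbf P_y(\lambda_N=0)/b . \tag{19}$$

**Lemma 6.** *For $|w|<1$,*
$$\Big\langle\prod_j|1-w\bar z_j|^{2\sigma}\Big\rangle_y=\frac{\mathcal Q(y)}{\mathcal Q(f_wy)}\prod_k|1-w\bar y_k|^{2\sigma}.$$
*The map $f_w$ carries the ensemble $\langle\cdot\rangle_y$, reweighted by the product on the left, to $\langle\cdot\rangle_{f_wy}$.*

*Proof.* Write $f=f_w$. The identity $|f(z)-f(z')|^2=|z-z'|^2|f'(z)f'(z')|$ gives the second assertion, together with
$$Z(fy)=Z(y)\prod_k|f'(y_k)|^{-bN}\Big\langle\prod_j|f'(z_j)|^{-\sigma}\Big\rangle_y . \tag{20}$$

Consider the hypergeometric kernels of two sets of variables (see [16])
$$K_\eta(y,y')=\sum_\lambda\prod_i\frac{\Gamma(\ell_i+\eta)}{\Gamma(\ell_i+1)}\,\Psi_\lambda(y)\Psi_\lambda(y').$$
They converge locally uniformly in the polydisc, by comparison with (10). We have $Z(y)\mathcal Q(y)=K_{2b-1}(y,\bar y)$.

The polynomial $\Psi_\lambda$ is an eigenfunction of
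$$D=\frac12\sum_ky_k^2\partial_k^2+b\sum_{k\ne l}\frac{y_k^2}{y_k-y_l}\partial_k$$
with eigenvalue $\sum_i[\binom{\lambda_i}2+b(N-i)\lambda_i]$ [15]. Hence the operator
$$L_\eta=[D,T_1]+\eta T_1=\sum_ky_k^2\partial_k+(bN-b+\eta)T_1$$
maps $\Psi_\lambda$ to $\sum_i(\ell_i+\eta)A_i\Psi_{\lambda+e_i}$. It follows that the identity
$$\sum_k\partial_{y'_k}K_\eta=L_\eta K_\eta \tag{21}$$
is equivalent to
$$\sum_k\partial_k\Psi_\mu=\sum_{\lambda+e_i=\mu}(\ell_i(\lambda)+1)A_i(\lambda)\Psi_\lambda .$$
This condition does not involve $\eta$. For $\eta=b$, equation (21) follows by differentiating the product in (10). So it holds for all $\eta>0$.

Equation (21) and its mirror image say that $K_\eta(fy,\overline{fy})\prod_k|f'(y_k)|^{bN-b+\eta}$ is constant along the flows $\dot y=\xi-\bar\xi y^2$. These flows produce all maps $f_w$. Set $\eta=2b-1$ and compare with (20), using $|f'(z)|=(1-|w|^2)/|1-w\bar z|^2$. ∎

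### The periodic lattice

We now prove Theorem 3. Let $y$ consist of the roots of $y^N=a$. By (17), $\langle\chi\rangle=\mathbf E_y[aR_1]$. The product $R_1=\prod_i(\ell_i+b)/(\ell_i+1)$ is largest at $\lambda=0$, where it is at most $CN^{1-1/b}$. Together with $|\chi|=1$ this gives the upper bound.

It also shows that $aR_1/\min(1,aN^{1-1/b})$ has all moments bounded. By Hölder's inequality it suffices to bound its moment of order $\sigma$ from below. Put
$$v(w)=\log\mathcal Q(f_wy)\ge0,\qquad v_0=v(0),\qquad \omega=\sigma^2/b=\sigma(1-1/b).$$
We must show that, for a small constant $\delta$,
$$a^\sigma e^{v_0}\le\delta\quad\Longrightarrow\quad v_0\ge\omega\log N-C . \tag{22}$$
We may assume $v_0\le\omega\log N$ and $N\ge L_0$, where $L_0$ is a large constant.

Differentiating Lemma 6 and using (19), we obtain
$$-(1-|w|^2)^2\,\partial_w\partial_{\bar w}v=\sigma^2\operatorname{Var}_{f_wy}(T_1)\ge\omega\,\mathbf P_{f_wy}(\lambda_N=0). \tag{23}$$
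So $v$ is a non-negative superharmonic function, and by symmetry it depends only on $w^N$. Let $\bar v(s)$ be its mean over the circle $|w|=e^{-s}$, and put $L=Ns$. For $L\ge2$ we have on this circle
$$\int|v-\bar v|\le C\bar v/L . \tag{24}$$

By the Riesz representation in the variable $w^N$, it is enough to check (24) for Poisson kernels and Green functions. A Poisson kernel deviates from its mean $1$ by $O(e^{-L})$. A Green function with a pole of modulus $e^{-L'}$ has mean $\min(L,L')$. Its other Fourier coefficients have modulus
$$\big(e^{-|k||L-L'|}-e^{-|k|(L+L')}\big)/(2|k|).$$
Their $\ell^2$ norm is bounded if $L'\ge L/2$, and is $O(L'e^{-L/2})$ otherwise. This proves (24).

Let $s_0$ be the largest $s\in[L_0/N,1]$ with $\bar v(s)\ge\omega\log(Ns/L_0)$. For $s>s_0$ we have $\bar v(s)\le\omega\log L$. By (24), $v\le\bar v+1$ outside a fraction $C(\log L)/L$ of the circle. Moreover
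$$a(f_wy)=\frac{|w^N-a|}{|1-aw^N|}\le a+e^{-L}.$$
We insert (18) into (23) and average over the circle. For $s>s_0$ this gives
$$-\bar v''(s)\ge\frac{\omega\,(1-r(s))}{\sinh^2s},\qquad r(s)=\frac C{\sqrt{Ns}}+C\delta^c\,e^{-c(v_0-\bar v(s))} .$$

Since $\bar v\le v_0$, we can fix $L_0$ and $\delta$ so that $r\le1/2$. We have
$$v_0-\bar v(s)=-\int_s^\infty(s'-s)\,\bar v''(s')\,ds',\qquad \int_s^\infty\frac{s'-s}{\sinh^2s'}\,ds'=-\log(1-e^{-2s}).$$
A first integration gives $e^{-(v_0-\bar v(s))}\le(2s)^{\omega/2}$ for $s>s_0$. With this improved bound on $r$,
$$\int_{s_0}^\infty \frac{s\,r(s)}{\sinh^2s}\,ds\le C .$$
A second integration now gives
$$v_0\ge\bar v(s_0)+\omega\log(1/s_0)-C\ge\omega\log N-C .$$
This is (22), and Theorem 3 is proved. ∎

## V. Conclusions

The exponent which Kalisch and Braak read off from the oscillations of the DOS also governs the nonlinear response of the levels to a periodic potential. At filling $p/q$ and for $\beta>4q^2$, this response has a scaling limit which depends on the potential only through one Fourier coefficient. The limit is the boundary sine-Gordon model with $g=2q^2/\beta$. Its strong coupling regime shows $q$ equivalent crystal positions and the partition function of charges $1/q$, with the exact fugacity (8).

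Two questions remain open here.

1. The scaling limit is expected for all $\beta>2q^2$. In the range $2q^2<\beta\le4q^2$ the fluctuations of $T_{qN}$ on the scale of the level spacing are no longer negligible, and the estimates of Section II do not suffice. There we have only Theorem 3, which treats one family of potentials at filling one.
2. For $q\ge2$ we took $N\to\infty$ before $t\to\infty$. We have not shown that the fractional crystal persists at a fixed small amplitude in infinite volume.
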